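# Stabilization by explicit state-delay Nash strategies: rank conditions and long delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodríguez-Castro et al. give closed-form Nash strategies for a linear-quadratic game with a state delay. These strategies depend on two free weight matrices, and their stability is tested after the weights are chosen. This work asks for which plants stabilizing weights exist. Suppose that each player can stabilize the undelayed part of the plant, and that the second player acts within the input directions of the first. Then fixed weights stabilize for all long delays whenever the classical inequality for delay-independent stabilization is feasible *with its Lyapunov matrix allowed to be indefinite*. If the delayed term has rank one modulo the inputs, this condition is also necessary for stability uniform in the delay. If the delayed signal has no imaginary zeros, stability under a family of cheap-control weights is governed by a finite matrix. Consequently, almost every plant with $n$ states, $m$ input directions and $n\le 2m$ is stabilized for all long delays. For $m=1$ this bound is sharp.

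**Keywords:** Delay systems · Nash equilibrium · Stabilization · Cheap control · Linear matrix inequalities

## 1 Introduction

Linear-quadratic problems with a state delay lead to partial differential equations of Riccati type [4]. Kim and Lozhnikov [2] made these equations explicitly solvable by adapting the cross terms of the cost; see also the survey [3]. Rodríguez-Castro et al. [1] extended this method to two-player games and implemented it on a thermal plant.

The adapted cost does not guarantee stability, and without stability the strategies are not admissible. In [1] the weights are chosen first and a sufficient Lyapunov–Krasovskii test is applied afterwards. When the test fails, one does not know whether other weights would succeed. To my knowledge, the plants that admit stabilizing weights have not been characterized, even for one player.

Over the next $h$ time units the delayed term is already known, so each explicit strategy is a preview regulator in the sense of Tomizuka [5]. Receding horizon controllers for delay systems exploit the same fact [6], and preview of an external signal is known to compensate for unstable zeros [7, 8]. Here the previewed signal is generated by the loop itself, and each player's formula ignores the opponent. The analysis borrows the large-delay scaling of [9] and the reflection of zeros from cheap control [10, 11].

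The contributions are listed below. Items 2–4 assume that the second player acts within the input directions of the first.

1. For arbitrary actuators and given weights, an exact criterion for uniform stability at long delays is obtained (Theorem 1).
2. Stabilizing weights for long delays are computed from a linear matrix inequality with no sign constraint on the Lyapunov matrix (Theorem 2). The inequality is exact when the delayed term has rank one modulo the inputs (Theorem 3).
3. In the absence of imaginary zeros, a finite matrix governs stability under cheap weights at each delay (Theorem 4). Hence, if all plants with a given undelayed part and delayed signal are stabilizable, the explicit strategies stabilize all of them (Corollary 1).
4. For long delays the method succeeds on almost every plant with $n\le2m$ (Corollary 2). For $m=1$ and every $n\ge3$ it fails on an open set (Theorem 5).

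**Notation.** The index $i$ labels a player and $-i$ the opponent. The imaginary unit is $\mathrm j$, the conjugate transpose is $^*$, the unit vectors are $e_k$, and $\overline{\mathbb C}_+=\{\operatorname{Re}s\ge0\}$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are taken over $\overline{\mathbb C}_+$ and $[0,\infty)$, respectively. For an integrable matrix function $f$, put
$$f^h(s)=\int_0^hf(\tau)e^{-s(h-\tau)}d\tau,\qquad\text{so that }\|f^h\|_\infty\le\|f\|_1 .$$
The letter $c$ denotes positive constants independent of frequency, delay and tuning parameters.

## 2 Preliminaries

### 2.1 The explicit Nash strategies

Consider
$$\dot x(t)=A_0x(t)+A_1x(t-h)+B_1u_1(t)+B_2u_2(t),\qquad x(t)\in\mathbb R^n. \tag{1}$$
Each pair $(A_0,B_i)$ is assumed stabilizable, and $B_1$ has full column rank $m$. The inputs are scaled so that each player's weight on its own control is the identity.

Given *weights* $N_1,N_2>0$, let $\Pi_i$ be the unique positive definite solution of
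$$A_0^T\Pi_i+\Pi_iA_0-\Pi_iB_iB_i^T\Pi_i=-N_i. \tag{2}$$
Put $K_i=B_i^T\Pi_i$, $F_i=(A_0-B_iK_i)^T$ and $\psi_i(\tau)=B_i^Te^{F_i\tau}\Pi_i$. The matrices $F_i$ are Hurwitz, and the explicit strategies are
$$u_i^*=-K_ix(t)-\int_{-h}^0\psi_i(\theta+h)A_1x(t+\theta)\,d\theta. \tag{3}$$
The order $\Pi_iA_1$ is the one required by the boundary condition (27) of [1]; formula (36) there prints the two factors in reverse.

**Theorem A** ([1, Theorems 4 and 5], in completed-square form). *For every pair of weights there are explicit quadratic indices with cross terms, $J_i=\int_0^\infty g_i\,dt$, and bounded quadratic functionals $\mathcal V_i$ of the history, such that $\dot{\mathcal V}_i+g_i=|u_i-u_i^*|^2$ whenever $u_{-i}=u_{-i}^*$.*

Thus (3) is a Nash equilibrium among stabilizing strategies exactly when it stabilizes (1).

### 2.2 Stabilizability and zeros

A linear retarded system is exponentially stable if and only if it has no characteristic root in $\overline{\mathbb C}_+$. Some linear feedback of the history stabilizes (1) if and only if [13]
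$$\operatorname{rank}\,[\,sI-A_0-e^{-sh}A_1,\ B_1,\ B_2\,]=n\quad\text{on }\overline{\mathbb C}_+. \tag{4}$$
A number $s$ is called a *zero* of $(A_0,B,H)$ if there are complex row vectors $(w,v)\ne0$ with
$$w(sI-A_0)=vH,\qquad wB=0. \tag{5}$$
With this convention, every $s$ is a zero of a system that is not right invertible.

### 2.3 Two facts on rational matrices

**Theorem B** ([14, Chapter 4]). *If $f$ is the impulse response of a stable, strictly proper system of order at most $k$ with transfer matrix $\hat f$, then $\|f\|_1\le2k\|\hat f\|_\infty$.*

**Theorem C** ([15]). *A real polynomial matrix of degree two that is Hermitian and positive definite on the imaginary axis equals $D(s)D(-s)^T$ for a real square polynomial matrix $D$ of degree one.*

## 3 Problem statement

With $\tilde A_0=A_0-B_1K_1-B_2K_2$, the loop (1), (3) has the characteristic matrix
$$\Delta_h(s)=sI-\tilde A_0-e^{-sh}A_1+\sum_{i}B_i\psi_i^h(s)A_1 .$$

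**Definition 1.** The weights are *uniformly stabilizing on* $\mathcal I\subset[0,\infty)$ if $\Delta_h(s)^{-1}$ exists and is bounded for $s\in\overline{\mathbb C}_+$ and $h\in\mathcal I$. The phrase *for long delays* means on some interval $[h_0,\infty)$.

Equivalently, the loop is exponentially stable for every $h\in\mathcal I$, with a common bound on the $L^2$ gain from an additive disturbance to the state. The weights are fixed, while the integral in (3) uses the actual delay.

**Problem 1.** Determine the plants that admit uniformly stabilizing weights for long delays, or for all delays, and construct such weights.

Some restriction on the actuators is needed, as Section 5.3 shows. Theorems 2–4 and their corollaries assume one of the following configurations.

- **(O1)** $\operatorname{Im}B_2\subset\operatorname{Im}B_1$, and $N_2>0$ is arbitrary and fixed in advance.
- **(O2)** $B_2B_2^T=B_1B_1^T$, and the players use the same weight $N_2=N_1$.
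- **(O3)** $A_0$ is Hurwitz, $B_2$ is arbitrary, and $N_2$ is taken sufficiently small after $N_1$ is chosen.

The game *can be tuned* if some $N_1$ makes the weights uniformly stabilizing in the configuration considered.

Under (O3), both $K_2$ and $\|\psi_2\|_1$ tend to zero with $N_2$. The second player then perturbs $\Delta_h$ by a uniformly small amount, so this case reduces to (O1) with $B_2=0$.

Drop the index from the data of player 1, writing $B,N,\Pi,K,\psi$. Under (O1) or (O2),
$$\Delta_h(s)=sI-A_0+\nu BK-e^{-sh}A_1+\nu B\psi^h(s)A_1+B\Omega_h(s),\qquad\|\Omega_h\|_\infty\le c. \tag{6}$$
Here $\nu=1$ under (O1), while $\nu=2$ and $\Omega_h=0$ under (O2). The case $\nu=1$, $\Omega_h=0$ is the one-player regulator, which is therefore covered as well.

*Remark 1.* The formulation in [1] asks that the coefficient of $x(t)$ in $g_i$,
$$\Phi_{i,0}=N_i+2\Pi_iB_{-i}K_{-i}-K_{-i}^TR_{i,-i}K_{-i}-2e^{F_ih}\Pi_iA_1,$$
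be positive definite, where $R_{i,-i}$ weights the opponent's control. Theorem A does not need this, and it is not imposed here. Under (O2) with $R_{i,-i}\le2I$, the quadratic form of $\Phi_{i,0}$ is automatically positive definite for long delays.

## 4 Main theoretical results

The argument has three steps:

1. Identify the limit of the characteristic matrix as $h\to\infty$.
2. Construct weights, first from a matrix inequality and then from the zeros of the plant.
3. Exhibit plants for which no weights succeed.

The following form of Kalman's inequality [16] is used throughout.

**Proposition 1.** *Let $\Pi>0$ solve (2) with weight $N>0$, and let $\nu\ge1$. Then $A_0-\nu BK$ is Hurwitz. Put $\mathcal R_\nu(s)=(sI-A_0+\nu BK)^{-1}$ and $X_\nu=\mathcal R_\nu B$. If $s\in\overline{\mathbb C}_+$ and $x=\mathcal R_\nu(s)d$, then*
$$x^*Nx+|Kx|^2\le2\operatorname{Re}x^*\Pi d. \tag{7}$$
*Moreover,*
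$$\|N^{1/2}X_\nu\|_\infty\le1,\qquad\|KX_\nu\|_\infty\le2,\qquad\|\psi B\|_1\le4n. \tag{8}$$

*Proof.* By (2),
$$(A_0-\nu BK)^T\Pi+\Pi(A_0-\nu BK)=-N-(2\nu-1)K^TK .$$
This gives stability and (7). For $d=Bw$, inequality (7) reads $x^*Nx+|Kx-w|^2\le|w|^2$, which gives the first two bounds in (8). The Laplace transform of $\psi^T$ is $\Pi X_1$, so that of $(\psi B)^T$ is $KX_1$. Theorem B gives the last bound. ∎

For real $\omega$, write $S=\mathrm j\omega I-A_0$ and define
$$\phi_i(\omega)=\int_0^\infty\psi_i(\tau)e^{\mathrm j\omega\tau}d\tau=B_i^T\big[(S+B_iK_i)^*\big]^{-1}\Pi_i,$$
$$\Delta_\infty(\omega,z)=\mathrm j\omega I-\tilde A_0-z\Big(I-\sum_iB_i\phi_i(\omega)\Big)A_1 .$$

**Theorem 1.** *Let the actuators and the weights be arbitrary.*

*(a) The weights are uniformly stabilizing for long delays if and only if $\tilde A_0$ is Hurwitz and $\det\Delta_\infty(\omega,z)\ne0$ for all real $\omega$ and $|z|\le1$.*

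*(b) Suppose that $\tilde A_0$ has an eigenvalue with positive real part, or that for some $\omega$ the polynomial $\det\Delta_\infty(\omega,\cdot)$ is nonzero at $0$ and vanishes somewhere in $|z|<1$. Then for all large $h$ there is a characteristic root with positive real part.*

*Proof.* Let $h_k\to\infty$, $s_k\to s$ in $\overline{\mathbb C}_+$, and $e^{-s_kh_k}\to z$. Note that $z\ne0$ forces $\operatorname{Re}s=0$. The integrand of $\psi_i^{h_k}(s_k)$ is dominated by $\|\psi_i(\tau)\|$ and converges to $z\psi_i(\tau)e^{s\tau}$. Hence
$$\Delta_{h_k}(s_k)\to\begin{cases}sI-\tilde A_0,&z=0,\\ \Delta_\infty(\omega,z),&s=\mathrm j\omega.\end{cases} \tag{9}$$

Constant sequences $s_k$ give the first limit for every $\operatorname{Re}s>0$. To obtain the second with $z=e^{-\mu}$, $\operatorname{Re}\mu\ge0$, take $s_k=\mathrm j\omega_k+\mu/h_k$, where $\omega_k\to\omega$ and $\omega_kh_k\in2\pi\mathbb Z$. A uniform bound on $\Delta_h^{-1}$ passes to these limits and to their closure. This proves necessity in (a).

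If no $h_0$ works, the least singular value of $\Delta_{h_k}(s_k)$ tends to zero along some sequence with $h_k\to\infty$. Since $\Delta_h(s)-sI$ is bounded, so is $s_k$. A subsequence then gives a singular limit in (9). This proves sufficiency.

For (b), apply Hurwitz's theorem on the open right half-plane to $s\mapsto\det\Delta_{h_k}(s)$ or to $\mu\mapsto\det\Delta_{h_k}(\mathrm j\omega_k+\mu/h_k)$. By (9), these functions converge locally uniformly, for any sequence $h_k\to\infty$. In each case the limit has a zero and does not vanish identically. ∎

The first design starts from the inequality
$$A_0Y+YA_0^T+Y\Sigma^{-1}Y+A_1\Sigma A_1^T<\gamma BB^T,\qquad\Sigma>0,\quad Y=Y^T,\quad\gamma>0. \tag{10}$$
A Schur complement makes it linear in $(Y,\Sigma,\gamma)$. With the extra constraint $Y>0$, it is the classical condition for memoryless delay-independent stabilization [12]. For long delays, the explicit strategies do not need that constraint.

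**Theorem 2.** *Assume (O1), (O2) or (O3), and let (10) hold. For all sufficiently large $\rho$:*

*(a) the weight $N=\rho\Sigma^{-1}$ is uniformly stabilizing for long delays;*

*(b) if $Y>0$ and $P=Y^{-1}$, the weight $N=\rho^2PBB^TP-\rho(A_0^TP+PA_0)$ is uniformly stabilizing on $[0,\infty)$.*

*Proof.* (a) By (8), $\|X_\nu\|_\infty\le c\rho^{-1/2}$. Thus $\mathcal R_\nu(s)(sI-\tilde A_0)=I+O(\rho^{-1/2})$ on $\overline{\mathbb C}_+$, and $\tilde A_0$ is Hurwitz for large $\rho$.

Put $\Xi=S\Sigma S^*+\rho BB^T$. Expanding $(S\Sigma-Y)\Sigma^{-1}(S\Sigma-Y)^*\ge0$ gives
$$S\Sigma S^*\ge-A_0Y-YA_0^T-Y\Sigma^{-1}Y .$$
Since (10) is strict and $S\Sigma S^*$ grows like $\omega^2$, there is $\vartheta\in(0,1)$ such that, for all $\omega$ and all $\rho\ge\gamma$,
$$A_1\Sigma A_1^T\le\vartheta^2\,\Xi,\qquad\|\Xi^{-1}\|\le\frac{c}{1+\omega^2}. \tag{11}$$

Suppose that $\Delta_\infty(\omega,z)x=0$ with $|z|\le1$. With $d=zA_1x$, this reads
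$$(S+\nu BK)x=d-\nu B\phi_1d+Bw,\qquad|w|\le c|x|. \tag{12}$$
Define $q=\Xi^{-1}d$, $\xi=\Sigma S^*q$ and $u=-\rho B^Tq$. Then $S\xi=d+Bu$ and $\rho S^*q=N\xi$. Equation (2) can be written as
$$(S+BK)^*\Pi+\Pi S=N. \tag{13}$$
It follows that $(S+BK)^*(\rho q-\Pi\xi)=\Pi(S\xi-Bu)=\Pi d$, and hence $u=-K\xi-\phi_1d$. Substitution in (12) yields
$$x=\xi+X_\nu(\mathrm j\omega)\big((\nu-1)u+w\big).$$

The first bound in (11) gives
$$\xi^*\Sigma^{-1}\xi\le d^*\Xi^{-1}d\le\vartheta^2x^*\Sigma^{-1}x .$$
The second gives $|u|\le c|x|$, because $Bu=S\Sigma S^*q-d$ and $B$ is injective. Therefore
$$|\Sigma^{-1/2}x|\le(\vartheta+c\rho^{-1/2})\,|\Sigma^{-1/2}x| .$$
For large $\rho$ this forces $x=0$, and Theorem 1(a) applies.

(b) Multiplying (10) by $P$ on both sides gives, for some $c_0>0$,
$$\gamma PBB^TP-A_0^TP-PA_0\ge PA_1\Sigma A_1^TP+\Sigma^{-1}+c_0I. \tag{14}$$
For $\rho\ge\gamma$ it follows that $N\ge\rho c_0I$ and $\Pi=\rho P$. Then (7) gives $\|\mathcal R_1\|_\infty\le c$. The identity
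$$X_1=(B+\mathcal R_1A_0B)(sI+\rho B^TPB)^{-1}$$
shows that $\|\Pi X_1\|_\infty\le c$, so $\|\psi\|_1\le c$ by Theorem B.

Now use (6), (14) and $2|x^*PA_1x|\le x^*(PA_1\Sigma A_1^TP+\Sigma^{-1})x$. For $s\in\overline{\mathbb C}_+$ and $h\ge0$,
$$2\operatorname{Re}x^*P\Delta_h(s)x\ge c_0|x|^2+(2\rho-\gamma)|B^TPx|^2-c|B^TPx||x| .$$
For large $\rho$ the right side is at least $c_0|x|^2/2$, which bounds $\Delta_h^{-1}$. ∎

*Remark 2.* The stability test of [1, Theorem 6] implies $\tilde A_0^TP+P\tilde A_0+R+PA_1R^{-1}A_1^TP<0$ with $P,R>0$. Under (O1) or (O2), the matrices $Y=P^{-1}$ and $\Sigma=R^{-1}$ then satisfy (10) on $\ker B^T$, hence everywhere for large $\gamma$. In these configurations, part (b) alone covers every plant that can pass that test.

For a single delay line, part (a) loses nothing.

**Theorem 3.** *Assume (O1) or (O2), and let $\operatorname{rank}[A_1,\ B]\le m+1$. The following are equivalent:*

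*(i) the game can be tuned for long delays;*

*(ii) $\operatorname{rank}[\,\mathrm j\omega I-A_0-zA_1,\ B\,]=n$ for all real $\omega$ and $|z|\le1$;*

*(iii) inequality (10) is feasible.*

*Proof.* Theorem 2 gives (iii)⇒(i). The columns of $\Delta_\infty-(S-zA_1)$ lie in $\operatorname{Im}B$, so Theorem 1 gives (i)⇒(ii).

Assume (ii). Write $A_1=EH+BH'$, where $E$ is a column and $H$ is a unit row. Put $H_\perp=I-H^TH$, $\Sigma=H^TH+tH_\perp$ and $\gamma=t^2$. The claim is that, for large $t$,
$$S\Sigma S^*+\gamma BB^T-A_1\Sigma A_1^T>0\quad\text{for all }\omega. \tag{15}$$
Otherwise, along a sequence $t\to\infty$, there are frequencies and unit rows $w$ with
$$|wSH^T|^2+t|wSH_\perp|^2+t^2|wB|^2\le|wA_1H^T|^2+t|wBH'H_\perp|^2 .$$
For large $t$ the last term is at most $t^2|wB|^2/2$. Hence the frequencies are bounded, $wB\to0$ and $wSH_\perp\to0$. A limit point satisfies $wB=0$ and $wS=vH$ with $|v|\le|wE|$. Then $v=z\,wE$ for some $|z|\le1$, so $w(S-zA_1)=0$. This contradicts (ii) and proves (15).

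Inequality (15) persists after subtracting $\eta I$ for a small $\eta>0$. By Theorem C and comparison of leading coefficients, the resulting matrix equals $(S\Sigma-Y)\Sigma^{-1}(S\Sigma-Y)^*$ for some real $Y$. The terms linear in $\omega$ give $Y=Y^T$. The constant terms give
$$A_0Y+YA_0^T+Y\Sigma^{-1}Y=\gamma BB^T-A_1\Sigma A_1^T-\eta I,$$
which implies (10). ∎

The second design also shows how long the delay must be. Write
$$A_1=EH+BH',\qquad H\in\mathbb R^{p\times n}, \tag{16}$$
and call $Hx$ the *delayed signal*. The next statement is a state-space form of known facts on cheap control [10, 11]. It is proved in the Appendix.

**Proposition 2.** *Suppose that $(A_0,B,H)$ has no imaginary zeros. There are real matrices $L,Z,G$ and $W>0$, possibly empty, with $Z$ of order at most $n$, such that*
$$LB=0,\qquad LA_0=ZL+GH,\qquad ZW+WZ^T=GG^T. \tag{17}$$
*The eigenvalues of $Z$ are the zeros with positive real part. Put $\Gamma=G^TW^{-1}$ and $\tilde H=H+\Gamma L$. Then $\tilde H$ has full row rank, and for some $\delta>0$ the equation*
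$$(A_0+\delta I)^TP_\varepsilon+P_\varepsilon(A_0+\delta I)-\varepsilon^{-2}P_\varepsilon BB^TP_\varepsilon+\tilde H^T\tilde H+\varepsilon I=0 \tag{18}$$
*has a solution $P_\varepsilon>0$ that tends to zero as $\varepsilon\downarrow0$.*

Define
$$N_\varepsilon=\varepsilon^{-2}\big(H^TH+2\delta P_\varepsilon+\varepsilon I\big),\qquad M(h)=Z-\big(G+e^{-Zh}LE\big)\Gamma .$$
The weights $N_\varepsilon$ do not depend on $E$, $H'$ or $h$. As $h\to\infty$, the matrix $M(h)$ tends to $M_\infty=Z-G\Gamma=-WZ^TW^{-1}$, which is Hurwitz.

**Theorem 4.** *Assume (O1), (O2) or (O3). Let (16) hold, suppose that $(A_0,B,H)$ has no imaginary zeros, and take $N=N_\varepsilon$.*

*(a) If $M(h)$ is Hurwitz on a closed set $\mathcal I\subset[0,\infty)$, the weights are uniformly stabilizing on $\mathcal I$ for all small $\varepsilon$.*

*(b) If $M(h)$ has an eigenvalue with positive real part, the loop with that delay is unstable for all small $\varepsilon$.*

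*In particular, the game can be tuned for long delays. If there are no zeros in $\overline{\mathbb C}_+$, it can be tuned on $[0,\infty)$.*

*Proof.* The main claim is that, uniformly in $s\in\overline{\mathbb C}_+$ and $h\ge0$,
$$\det\big(\mathcal R_\nu(s)\Delta_h(s)\big)\longrightarrow\frac{\det(sI-M(h))}{\det(sI-M_\infty)}\qquad(\varepsilon\to0). \tag{19}$$
It suffices to prove this along a subsequence of any given sequence $\varepsilon\to0$.

*Step 1: estimates.* By (17), the matrix $P_0=L^TW^{-1}L$ satisfies $P_0B=0$ and $A_0^TP_0+P_0A_0=\tilde H^T\tilde H-H^TH$. Hence
$$\Pi=\varepsilon^{-2}(P_0+P_\varepsilon),\qquad K=\varepsilon^{-2}B^TP_\varepsilon .$$
Let $Q=\tilde H^T\tilde H+\varepsilon I$. The matrix $\varepsilon^{-2}P_\varepsilon$ solves (2) with weight $\varepsilon^{-2}(Q+2\delta P_\varepsilon)$ and has the same gain $K$. Applying (8) to this solution gives
$$\|\tilde HX_\nu\|_\infty\le\varepsilon,\qquad\|X_\nu\|_\infty\le\sqrt\varepsilon,\qquad\|P_\varepsilon X_\nu\|_\infty=o(\varepsilon). \tag{20}$$
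Applying (7) to it, together with $2\operatorname{Re}x^*P_\varepsilon d\le2\delta x^*P_\varepsilon x+d^*P_\varepsilon d/(2\delta)$, gives $\|Q^{1/2}\mathcal R_\nu\|_\infty^2\le\|P_\varepsilon\|/(2\delta)$. Therefore
$$\|\tilde H\mathcal R_\nu\|_\infty\to0,\qquad\varepsilon\|\mathcal R_\nu\|_\infty\to0. \tag{21}$$

*Step 2: the limit of the gain.* By (18), $\varepsilon^2K^TK\to\tilde H^T\tilde H$. Along a subsequence, $\varepsilon K\to U^T\tilde H$ with $UU^T=I_p$. The functions $V_\nu=\nu\varepsilon^{-1}\tilde HX_\nu$ are bounded by $\nu$ and satisfy
$$V_\nu\,\varepsilon K=\tilde H-\tilde H\mathcal R_\nu\,(sI-A_0).$$
By (21), $V_\nu U^T\to I$ uniformly on bounded subsets of $\overline{\mathbb C}_+$. Also $V_1\to U$ on such sets, because
$$(V_1-U)(V_1-U)^*\le2I-V_1U^T-UV_1^* .$$

*Step 3: the limit of the kernel.* From $LA_0=M_\infty L+G\tilde H$ and $LB=0$,
$$L\mathcal R_\nu=(sI-M_\infty)^{-1}\big(L+G\tilde H\mathcal R_\nu\big). \tag{22}$$
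Consequently,
$$\varepsilon\Pi X_1=\varepsilon^{-1}P_\varepsilon X_1+L^TW^{-1}(sI-M_\infty)^{-1}GV_1\longrightarrow L^T(sI+Z^T)^{-1}\Gamma^TU .$$
This convergence is uniform on $\overline{\mathbb C}_+$, since $V_1$ is bounded and the resolvent decays at infinity. The difference has order at most $2n$, so Theorem B gives
$$\|\varepsilon\psi-U^T\Gamma fL\|_1\to0,\qquad f(\tau)=e^{-Z\tau}. \tag{23}$$
Note that $(sI-Z)f^h(s)=e^{-Zh}-e^{-sh}I$. In particular, $\|f^h(s)\|\le c/(1+|s|)$.

*Step 4: the determinant.* By (6) and (16), $\mathcal R_\nu\Delta_h=I+\mathcal TH+X_\nu\Omega'$, where
$$\mathcal T=(\nu X_\nu\psi^h-e^{-sh}\mathcal R_\nu)E,\qquad\Omega'=\Omega_h+(\nu\psi^hB-e^{-sh}I)H' .$$
The matrix $\Omega'$ is bounded by (8), and $\varepsilon\mathcal T\to0$ uniformly by (20), (21) and (23). Sylvester's determinant identity gives
$$\det(\mathcal R_\nu\Delta_h)=\det\begin{bmatrix}I+H\mathcal T&\varepsilon^{-1}HX_\nu\\ \varepsilon\Omega'\mathcal T&I+\Omega'X_\nu\end{bmatrix},$$
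and the lower block row tends uniformly to $[\,0\ \ I\,]$.

Put $\Theta=I-\Gamma(sI-M_\infty)^{-1}G$. By (22),
$$H\mathcal R_\nu=\Theta\tilde H\mathcal R_\nu-\Gamma(sI-M_\infty)^{-1}L,\qquad\nu HX_\nu=\varepsilon\Theta V_\nu .$$
Thus the upper right block is bounded. Step 2, (23) and the decay of $f^h$ give $V_\nu\,\varepsilon\psi^h=\Gamma f^hL+o(1)$ uniformly. Since $\Theta\Gamma=\Gamma(sI-M_\infty)^{-1}(sI-Z)$,
$$\begin{aligned}H\mathcal T&=\Gamma(sI-M_\infty)^{-1}\big[(sI-Z)f^h+e^{-sh}I\big]LE+o(1)\\&=\Gamma(sI-M_\infty)^{-1}e^{-Zh}LE+o(1).\end{aligned}$$
The term $e^{-sh}$ has cancelled. A second use of Sylvester's identity proves (19).

*Step 5: conclusion.* In case (a), the matrices $M(h)$, $h\in\mathcal I$, together with $M_\infty$, form a compact set of Hurwitz matrices. The limit in (19) is therefore bounded away from zero. For fixed small $\varepsilon$, the matrices $\mathcal R_\nu$ and $\mathcal R_\nu\Delta_h$ are bounded, so $\Delta_h^{-1}=(\mathcal R_\nu\Delta_h)^{-1}\mathcal R_\nu$ is bounded. Part (b) follows from (19) and Hurwitz's theorem. ∎

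*Remark 3.* Under (O1) or (O2), the variables $\eta=Lx$ and $y=Hx$ obey $\dot\eta=Z\eta+Gy+LEy(t-h)$. Artstein's reduction [17] turns this into $\dot\zeta=Z\zeta+(G+e^{-Zh}LE)y$, and $M(h)$ is its closed-loop matrix under $y=-\Gamma\zeta$. The limit (19) is thus that of a predictor feedback for the unstable zero dynamics.

**Corollary 1.** *Assume (O1) or (O2). Fix $A_0$, $B$ and a matrix $H$ of full row rank, and consider all plants with $A_1=EH$. The following are equivalent:*

*(i) $(A_0,B,H)$ has no imaginary zeros;*

*(ii) for every $E$, the plant is stabilizable for all large $h$;*

*(iii) for every $E$, the game can be tuned for long delays.*

*Likewise, the absence of zeros in $\overline{\mathbb C}_+$ is equivalent to stabilizability for every $E$ and $h>0$, and to tunability on $[0,\infty)$ for every $E$.*

*Proof.* In both versions, Theorem 4 gives (i)⇒(iii), and (iii)⇒(ii) is immediate.

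Suppose that (5) holds at some $s\in\overline{\mathbb C}_+$. Then $w\ne0$. If $s$ is real, take $w$ and $v$ real. If $s$ is not real but $w$ can be scaled to be real, the imaginary and real parts of (5) put $w$ and $wA_0$ in the row space of $H$; in that case replace $s$ by $0$, with a real $v$. In the remaining case, $\operatorname{Re}w$ and $\operatorname{Im}w$ are independent.

In every case there is a real $E$ with $wE=e^{s}v$. Then (4) fails whenever $e^{-s(h-1)}=1$. This happens at $h=1$, and at arbitrarily large delays if $\operatorname{Re}s=0$. ∎

**Corollary 2.** *Assume (O1), (O2) or (O3).*

*(a) If $p\le m$, then for almost every $(A_0,B,H)$ and every $A_1$ of the form (16), the game can be tuned for long delays. If $p<m$, the same holds on $[0,\infty)$.*

*(b) If $n\le2m$, then for almost every $(A_0,A_1,B)$ the game can be tuned for long delays. If $n<2m$, the same holds on $[0,\infty)$.*

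*Proof.* If $p\le m$, then $HB$ has rank $p$ almost everywhere, and there are finitely many zeros. Replacing $A_0$ by $A_0+tI$ translates them by $t$. By Fubini's theorem, almost no triple has an imaginary zero. If $p<m$, almost no triple has any zero [18]. Theorem 4 now gives (a).

For (b), let the rows of $B^\perp$ be an orthonormal basis of the left kernel of $B$. Then (16) holds with $H=B^\perp A_1$ and $p=n-m$, and the linear map $A_1\mapsto H$ is onto. So (a) applies when $n>m$. The case $n=m$ follows from Theorem 2(b). ∎

For one input direction, the bound $n\le2m$ cannot be relaxed.

**Theorem 5.** *Let $n\ge3$, $A_\circ=\sum_{k<n}e_ke_{k+1}^T$ and $\hat A=I+e_1e_n^T$. There are a number $\kappa_0$ and a neighbourhood $\mathcal U$ of $(A_\circ,\hat A,e_n)$ with the following property. If $\kappa\ge\kappa_0$, $(A_0,A_1/\kappa,b)\in\mathcal U$, and $B_1,B_2$ are nonzero multiples of $b$, then every fixed pair of weights gives an unstable loop for all large $h$. However, the plant $(A_\circ,\kappa\hat A,e_n)$ is stabilizable for every $h$.*

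*Proof.* With $\lambda=s-\zeta$, the triangular matrix $sI-A_\circ-\zeta\hat A$ has determinant $\lambda^n$. The last column of its adjugate is
$$v_\circ=\big(1+s\lambda^{n-2}-\lambda^{n-1},\ \lambda,\ \lambda^2,\dots,\lambda^{n-1}\big)^T .$$
This vector never vanishes, so the first $n-1$ rows of the matrix are independent. This proves (4) for the central plant.

Suppose that the first assertion fails. Then there is a sequence of plants with $\kappa\to\infty$ and $(A_0,A_1/\kappa,b)\to(A_\circ,\hat A,e_n)$, together with weights for which the conclusion of Theorem 1(b) is false. Rescaling each $N_i$ reduces to the case $B_1=B_2=b$.

Let $\chi(s,z)$ be the determinant of $sI-A_0-zA_1$, and let $v(s,z)$ be its adjugate applied to $b$. The polynomials $\chi_i(s)=\det(sI-A_0+bK_i)$ are monic and Hurwitz, so their coefficients are positive. Moreover,
$$\tilde\chi(s):=\det(sI-\tilde A_0)=\chi_1(s)+\chi_2(s)-\chi(s,0).$$
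Put $\mu=\chi_1(1)+\chi_2(1)\ge2$. Along a subsequence, $\tilde\chi/\mu$ converges to a polynomial $q$, and $q(1)\ge1/2$.

The vector $X^{(i)}=(S+bK_i)^{-1}b$ equals $v(\mathrm j\omega,0)/\chi_i(\mathrm j\omega)$. By (8), for $|\omega|\le1$,
$$v(\mathrm j\omega,0)^*N_i\,v(\mathrm j\omega,0)\le|\chi_i(\mathrm j\omega)|^2\le\mu^2 .$$
The entries of $v(s,0)$ converge to the independent polynomials $1,s,\dots,s^{n-1}$. Integration over $|\omega|\le1$ therefore gives $\|N_i\|\le c\mu^2$. Using (8) again, the quantities
$$\ell=\sum_iX^{(i)*}N_i,\qquad\beta=1-(\phi_1+\phi_2)b$$
satisfy $|\ell|\le c\mu$ and $|\beta|\le5$ at every frequency.

By (13), $K_i+\phi_iS=X^{(i)*}N_i$. The determinant formula for a rank-one perturbation then gives
$$\det\Delta_\infty(\omega,z)=\beta\,\chi(\mathrm j\omega,z)+\ell\,v(\mathrm j\omega,z). \tag{24}$$

Fix $\omega$ outside the countable set on which some member of the sequence has $\tilde\chi(\mathrm j\omega)=0$. By Theorem 1(b), the left side of (24) equals $\tilde\chi(\mathrm j\omega)\prod_{k=1}^n(1-a_kz)$ with $|a_k|\le1$. Set $z=\zeta/\kappa$, divide by $\mu$, and pass to a further subsequence. With $s=\mathrm j\omega$, this yields
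$$\beta_\circ\lambda^n+\ell_\circ v_\circ=q(\mathrm j\omega)\quad\text{for all }\lambda,\qquad|\ell_\circ|\le c .$$
The coefficients of $\lambda^0$ and $\lambda^{n-2}$ give $\ell_\circ e_1=q(\mathrm j\omega)$ and $\ell_\circ e_{n-1}=-\mathrm j\omega\,q(\mathrm j\omega)$. Hence $|\omega q(\mathrm j\omega)|\le c$ for all but countably many $\omega$. This is impossible for a nonzero polynomial. ∎

*Remark 4.* Sharpness of $n\le2m$ for $m\ge2$ is not proved here. The variant of [1, Corollary 1], in which the two algebraic Riccati equations are coupled, is not treated.

## 5 Examples

### 5.1 The thermal prototype

The plant identified in [1] is scalar, with $a_0\approx-0.7303$ and $a_1\approx0.7125$. Stability was checked there for one pair of weights at $h=2$.

Let $k_i=B_iK_i>0$, so that $\|B_i\psi_i\|_1=k_i/(k_i-a_0)$. Whenever $|a_1|\le-a_0$,
$$|\Delta_h(s)|\ge-a_0-|a_1|+\sum_ik_i\Big(1-\frac{|a_1|}{k_i-a_0}\Big)>0\quad\text{on }\overline{\mathbb C}_+ .$$
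For this model, every pair of weights gives an admissible equilibrium at every delay.

### 5.2 A plant on which the delay helps

Let $\kappa>1$ and
$$\dot x_1=x_1+x_2-\kappa x_2(t-h),\qquad\dot x_2=u_1+u_2 .$$
Here $H=e_2^T$, $E=-\kappa e_1$, $L=e_1^T$, $Z=G=1$ and $\Gamma=2$. Hence $M(h)=2\kappa e^{-h}-1$. By Theorem 4, the game can be tuned on $[h_0,\infty)$ for every $h_0>\ln\kappa+\ln2$.

For $h\le\ln\kappa$, no weights succeed. Indeed, $K_ie_1=\det(I-A_0+BK_i)>0$, and
$$\det\Delta_h(1)=(K_1+K_2)e_1\,(1-\kappa e^{-h})\le0 ,$$
so there is a real root $s\ge1$.

For large $h$, no linear memoryless feedback stabilizes this plant, even with gains depending on $h$. Such a loop has the characteristic function $\pi(s)-\kappa\pi(1)e^{-sh}$, with $\pi$ a monic quadratic. Suppose that stable loops existed along $h_k\to\infty$. After normalization, a subsequence of their polynomials would converge to some $\pi\not\equiv0$, which by Hurwitz's theorem has no root in $\operatorname{Re}s>0$. Then $|\pi(0)|\le|\pi(1)|$, so $0<|\pi(\mathrm j\omega)|<\kappa|\pi(1)|$ for small $\omega\ne0$. The argument of Theorem 1(b) now produces unstable roots, a contradiction.

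By Theorem 3, inequality (10) is feasible for this plant. It has no solution with $Y>0$, so the test of [1] cannot certify any of these equilibria.

### 5.3 Unrelated actuators

Take $A_0=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ and $B_i=e_i$. Each pair $(A_0,B_i)$ is controllable, and together the players actuate the whole state. Player $i$ changes only row $i$, so write
$$\tilde A_0=-\begin{bmatrix}\alpha_1&\beta_1\\\beta_2&\alpha_2\end{bmatrix}.$$
Stability of $A_0-B_iK_i$ forces $\alpha_i>2$ and $\beta_i>2\alpha_i$. Hence $\det\tilde A_0<0$. By Theorem 1(b), for every $A_1$ and every pair of weights, the loop is unstable for all large $h$. Full joint actuation therefore cannot replace (O1)–(O3).

## Appendix: Proof of Proposition 2

Consider the real triples $(L,Z,G)$ for which $-Z$ is Hurwitz, $(Z,G)$ is controllable, $LB=0$ and $LA_0=ZL+GH$. The empty triple is allowed.

In any such triple, $L$ has full row rank. Indeed, let $\eta L=0$, and put $\eta_s=\eta(sI-Z)^{-1}$ for imaginary $s$. Then $\eta_sL(sI-A_0)=-\eta_sGH$. There are no imaginary zeros, so $\eta_sG=0$ for all these $s$, and controllability gives $\eta=0$.

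The order of $Z$ is therefore at most $n$. Choose a triple of maximal order. The Lyapunov equation in (17) has a solution $W>0$, and $M_\infty=Z-G\Gamma=-WZ^TW^{-1}$ is Hurwitz.

Next, $(A_0,B,\tilde H)$ has no zeros in $\overline{\mathbb C}_+$. If $s\in\overline{\mathbb C}_+$ is not an eigenvalue of $Z$, the map
$$(w,v)\mapsto\big(w-v\Gamma(sI-Z)^{-1}L,\ \ v[I+\Gamma(sI-Z)^{-1}G]\big) \tag{25}$$
is invertible, because the bracket has determinant $\det(sI-M_\infty)/\det(sI-Z)$. It carries the solutions of (5) for $\tilde H$ onto those for $H$. This excludes imaginary zeros.

Suppose that $(w,v)\ne0$ solves (5) for $\tilde H$ with $\operatorname{Re}s>0$. Stabilizability gives $v\ne0$. The triple
$$L'=\begin{bmatrix}L\\w\end{bmatrix},\qquad Z'=\begin{bmatrix}Z&0\\-v\Gamma&s\end{bmatrix},\qquad G'=\begin{bmatrix}G\\-v\end{bmatrix}$$
satisfies the same two identities. It is controllable, because $Z'-G'[\Gamma\ \ 0]=\operatorname{diag}(M_\infty,s)$ has controllable blocks with disjoint spectra. If $s$ is real, take $w$ and $v$ real. Otherwise append the conjugate row as well and pass to real coordinates. Either case contradicts maximality.

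By (25), every zero of $(A_0,B,H)$ in $\overline{\mathbb C}_+$ is an eigenvalue of $Z$. Conversely, a left eigenvector $\eta$ of $Z$ gives the nonzero solution $(\eta L,-\eta G)$ of (5).

The system $(A_0,B,\tilde H)$ has finitely many zeros, so for a small $\delta>0$ the matrix
$$\mathcal S(s)=\begin{bmatrix}sI-A_0-\delta I&-B\\\tilde H&0\end{bmatrix}$$
has full row rank on $\overline{\mathbb C}_+$. In particular, $\tilde H$ has full row rank and $(A_0+\delta I,B)$ is stabilizable. Thus $P_\varepsilon>0$ exists, and
$$x_0^TP_\varepsilon x_0=\min\int_0^\infty\big(|\tilde Hx|^2+\varepsilon|x|^2+\varepsilon^2|u|^2\big)dt$$
over the square-integrable pairs with $\dot x=(A_0+\delta I)x+Bu$ and $x(0)=x_0$.

Take one such pair with rational Laplace transform, and let $\hat y$ be the transform of $\tilde Hx$. By the Smith form, $\mathcal S$ has a real rational right inverse $\mathcal S^+$ without poles in $\overline{\mathbb C}_+$. Subtract from the pair the function with transform
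$$(1+\alpha s)^{-l}\,\mathcal S^+(s)\begin{bmatrix}0\\\hat y(s)\end{bmatrix},$$
where $\alpha>0$ and $l$ is large enough to make this strictly proper. The new pair has the same initial state. Its output has transform $(1-(1+\alpha s)^{-l})\hat y$, which tends to zero in $L^2$ as $\alpha\to0$. Letting first $\varepsilon\to0$ and then $\alpha\to0$ gives $P_\varepsilon\to0$. ∎
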